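# How Many Nonlinearities Does a Random Feature Model Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the random feature model $F=f(WX;B)$, each neuron may have its own activation function. Adlam, Levinson and Pennington found that such a mixture can lower the test error by a constant factor at a fixed ridge parameter. We ask how many neurons an additional nonlinearity is worth. For Gaussian weights and Gaussian inputs of varying scale in dimension $d$, we determine the limiting error of the best network with $J$ distinct activations at widths $d^p\ll N\ll d^{p+1}$. The lower bound holds for all activations at once, even those chosen after seeing the weights. We also find the limiting test error of tuned ridge regression for a fixed mixture. When the inputs have a single scale, one nonlinearity is as good as any number. When they have $R$ scales, each with its own linear teacher, the width required is of order $d^{\lceil R/J\rceil}$. When the scales fill an interval, there are teachers that $J+1$ nonlinearities learn as soon as width and sample size are large compared with $d$, and that no $J$ nonlinearities approximate with vanishing error at any polynomial width.

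## 1 Introduction

Most neural networks apply one activation function throughout a layer and gain capacity by growing wider. Classical approximation theory supports this practice. If weights and biases are free, one suitably constructed activation does as well as giving every neuron an arbitrary continuous function of its own [10]. In a random feature model, however, the weights are frozen and cannot compensate for the choice of activation.

Adlam, Levinson and Pennington [1] regarded a random bias as a distribution over activation functions and showed that such a distribution can outperform every single activation. Their gain is modest. In their example, a mixture lowers the test error from 0.945 to 0.783 at a fixed ridge parameter, while a linear activation with a tuned ridge reaches 0.581. One might therefore suspect that a mixture achieves nothing that better tuning or a somewhat wider network would not.

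In this work, we determine the rate of exchange between the number of nonlinearities and the number of neurons. It depends on whether the inputs share a common norm. In [1] they do, and an activation enters the formulas through two numbers, $\eta$ and $\zeta$. When the norm varies, these numbers become functions of the norm, and different activations supply different functions. A network with too few activations has to extract the missing functions from the $O(d^{-1/2})$ fluctuations in the lengths of its weight vectors. We show that, for linear teachers, each factor of $d$ in width buys one further function per activation, and that no choice of activation does better.

### 1.1 Our contributions

The main result is an exact formula for the limiting error of the best $J$ nonlinearities at each polynomial scale of width (Theorem 1). The same expression gives the test error of ridge regression for a fixed mixture (Theorem 2). The consequences include:

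- For inputs with $R$ scales and linearly independent linear teachers, $J$ nonlinearities need width of order $d^{\lceil R/J\rceil}$ (Corollary 1).
- For a continuum of scales, polynomial width suffices exactly when $J$ is at least the rank of the teacher over a ring of differential operators. This gives a superpolynomial separation between $J$ and $J+1$ nonlinearities for every $J$ (Corollary 2).
- ReLU or tanh with a Gaussian bias attains the smallest possible error at every polynomial scale, for every teacher. A cosine with a random phase does no better than a single activation (Section 4.3).

### 1.2 Related work

For inputs of essentially constant norm, mixtures were analyzed in the proportional regime in [1] and by Meng, Yao and Cao [12]. Wang and Bento [15] optimized over single activations in that regime. Formulas for a given activation on more general data appear in [3, 9]. Mixtures have also been studied in connection with signal propagation [8] and with the expressivity of trained, gated layers [16].

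For data and weights on spheres, Ghorbani, Mei, Misiakiewicz and Montanari [4] proved that widths between $d^p$ and $d^{p+1}$ fit the degree-$p$ part of the target. Their lower bound already allows the activation to depend on $d$. The corresponding test error was found in [11], and the transitions between its steps in [6]. In that setting all generic activations have the same plateaus. We show that for inputs of varying norm the plateaus depend on the activations, and we optimize over them. We borrow a Gram matrix estimate and a dimension-counting argument from [4].

The closest mechanism that we know appears in Cui et al. [2]. After a large gradient step, the Hermite coefficients of a neuron become functions of the input's projection on a learned direction. Using the replica method, they find that more variability among neurons enlarges the span of these functions at proportional width. In our setting the input norm plays the role of that projection. We are not aware of an earlier tradeoff between the number of activations and the exponent of the width.

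Our upper bounds combine Monte Carlo approximation, as in [13], with a leave-one-out argument in the manner of [17].

## 2 Preliminaries

We write $d,N,m$ for the input dimension, width and sample size, which are $n_0,n_1,m$ in [1]. The notation $a\ll b$ means $a/b\to0$ as $d\to\infty$. Constants $C,c>0$ never depend on $d,N,m$.

**Data.** An input is $x=rz$, where $z\sim\mathcal N(0,I_d)$ and the independent scale $r$ has a fixed law $\rho$ on $I=[r_-,r_+]\subset(0,\infty)$. The teacher is a fixed function $g(r,z_1,\dots,z_q)$ with $\mathbb E g^4<\infty$. By rotation invariance, any $q$ orthonormal directions could replace the first $q$ coordinates.

This class includes ordinary multi-index teachers $G(x_1,\dots,x_q)$. It also includes the *linear teachers*
$$g=\sum_{i\le q}\beta_i(r)x_i,$$
whose coefficients depend on the scale. The scale is visible in the input, since $|x|/\sqrt d\to r$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product over $(r,z)$.

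**Networks.** The rows $w_1,\dots,w_N$ of $W$ are iid $\mathcal N(0,I_d/d)$. Let $\mathcal A$ be the set of functions $\mathbb R\to\mathbb R$ that are square integrable under every centered Gaussian law. A network is a function
$$\hat g(x)=\sum_{a=1}^N c_af_a(w_a\cdot x),\qquad c_a\in\mathbb R,\quad f_a\in\mathcal A. \tag{1}$$
As in [1], a bias counts as part of the activation. Let $A_J(W)$ be the infimum of $\|g-\hat g\|^2$ over networks in which at most $J$ of the $f_a$ are distinct.

**Ridge regression.** A *regular mixture* is a measurable $f(t;b)$ together with a law $\mu_B$ on $\mathbb R$, both independent of $d$, such that
$$|f(t;b)|\le C(1+|t|+|b|),\qquad \mathbb E B^4<\infty .$$
Draw $b_a\sim\mu_B$ iid and put $\phi(x)=N^{-1/2}(f(w_a\cdot x;b_a))_{a\le N}$. We observe $m$ iid inputs $x_i$, with labels $y_i$ equal to the teacher plus independent $\mathcal N(0,\sigma^2)$ noise. We assume that $m$ is at most polynomial in $d$. With the normalization of [1],
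$$\hat u_\gamma=\arg\min_u\sum_{i\le m}\big(y_i-u\cdot\phi(x_i)\big)^2+\gamma|u|^2,\qquad E_{\rm test}(\gamma)=\|g-\hat u_\gamma\cdot\phi\|^2 .$$

### 2.1 Hermite profiles

Let $h_k=\mathrm{He}_k/\sqrt{k!}$ be the orthonormal Hermite polynomials, and let $h_\alpha(z)=\prod_ih_{\alpha_i}(z_i)$. Expand the teacher as
$$g=\sum_{\alpha\in\mathbb N^q}g_\alpha(r)h_\alpha(z).$$
The $k$-th *profile* of $f\in\mathcal A$ is
$$\xi_k[f](r)=\mathbb E\big[f(rZ)h_k(Z)\big],\qquad Z\sim\mathcal N(0,1).$$
The constant $\zeta$ of [1] is the square of $\xi_1$ at a single scale.

For a family $\mathcal F\subset\mathcal A$ and $0\le\ell\le p$, define
$$V^p_\ell(\mathcal F)=\overline{\operatorname{span}}\,\big\{\xi_k[f]:\ f\in\mathcal F,\ \ k=\ell,\ \ell+2,\ \dots,\ 2p-\ell\big\}\subset L^2(\rho), \tag{2}$$
and set $V^p_\ell=\{0\}$ for $\ell>p$. The limiting errors will be
$$\mathcal E_p(\mathcal F)=\sum_\alpha\operatorname{dist}^2\big(g_\alpha,V^p_{|\alpha|}(\mathcal F)\big),\qquad \mathcal E_p^*(J)=\inf_{|\mathcal F|\le J}\mathcal E_p(\mathcal F). \tag{3}$$

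For a regular mixture, define $V_\ell^p(\mu_B)$ and $\mathcal E_p(\mu_B)$ using the family of averages $f_\chi=\mathbb E[\chi(B)f(\cdot\,;B)]$ with $\chi$ bounded. A function orthogonal to every $\xi_k[f_\chi]$ is orthogonal to $\xi_k[f(\cdot\,;b)]$ for almost every $b$. Since $L^2(\rho)$ is separable,
$$V^p_\ell(\{f(\cdot\,;b)\})\subset V_\ell^p(\mu_B)\quad\text{for }\mu_B\text{-almost every }b. \tag{4}$$
For a finite mixture, $V^p_\ell(\mu_B)$ is the space (2) of its components.

## 3 Results for the approximation and test errors

### 3.1 Main theorems

**Theorem 1.** *(a) Fix $p\ge0$ and $\epsilon>0$. There is $\kappa>0$ such that the following holds for all large $d$ and all $N\le\kappa d^{p+1}$. With probability at least $1-\epsilon$ over $W$, every network (1) satisfies*
$$\|g-\hat g\|^2\ \ge\ \mathcal E_p(\{f_1,\dots,f_N\})-\epsilon .$$

*(b) If $p\ge1$ and $d^p\ll N\ll d^{p+1}$, then for each fixed $J$, $A_J(W)\to\mathcal E_p^*(J)$ in probability.*

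**Theorem 2.** *Fix $p\ge1$ and a regular mixture.*

*(a) If $N,m\gg d^p$ and $1\ll\gamma\ll m/d^p$, then*
$$\mathbb E[E_{\rm test}(\gamma)\mid W,b]\le\mathcal E_p(\mu_B)+o_{\mathbb P}(1).$$

*(b) If $N\ll d^{p+1}$ or $m\ll d^{p+1}/\log d$, then*
$$\inf_{\gamma>0}E_{\rm test}(\gamma)\ge\mathcal E_p(\mu_B)-o_{\mathbb P}(1).$$

*When the hypotheses of both parts hold, $E_{\rm test}(\gamma)\to\mathcal E_p(\mu_B)$ in probability.*

The proofs are in the Supplementary Materials. The range of $k$ in (2) reflects the fact that producing $\xi_k(r)$ times a polynomial of degree $\ell$ in $z$ costs about $d^{(k+\ell)/2}$ neurons.

**Remark 1.** The event in Theorem 1(a) depends only on $W$. The activations, their assignment to neurons and the readout may all depend on $d$, $W$ and the teacher, with no uniform bound on their size or smoothness. The lengths $|w_a|$ are all different, so one might hope to hide many activations inside one sufficiently irregular function. The theorem rules this out.

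### 3.2 Differential form and limiting cases

Let $D=r\,\frac{d}{dr}$. Equation (S3) below gives
$$D\xi_k=k\xi_k+\sqrt{(k+1)(k+2)}\,\xi_{k+2}.$$
Consequently
$$V^p_\ell(\{f_1,\dots,f_J\})=\Big\{\sum_{j\le J}P_j(D)\,\xi_\ell[f_j]:\ P_j\text{ a polynomial of degree}\le p-\ell\Big\}. \tag{5}$$
Each factor of $d$ in width permits one more derivative of each profile.

Every family satisfies
$$\mathcal E_p(\mathcal F)\ \ge\ \mathcal E_p^{\rm poly}:=\sum_{|\alpha|>p}\|g_\alpha\|^2 .$$
If $\rho$ is a point mass, then $L^2(\rho)$ is one-dimensional, and any single activation with $\xi_0,\dots,\xi_p\ne0$ gives equality. This is the polynomial barrier of [4]. Thus, on the Gaussian data of [1], mixtures lower none of the plateaus.

## 4 Statistical implications

A linear teacher has the form $g=\sum_ig_i(r)z_i$ with $g_i=r\beta_i$. For such a teacher,
$$\mathcal E_p(\mathcal F)=\sum_i\operatorname{dist}^2(g_i,V_1^p(\mathcal F)).$$

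### 4.1 The number of nonlinearities divides the exponent of the width

**Corollary 1.** *Let $\rho$ be supported on $R$ atoms, and let the vectors $\beta(r)$ at these atoms be linearly independent. Let $\lambda_1\ge\dots\ge\lambda_R>0$ be the nonzero eigenvalues of $\mathbb E[r^2\beta(r)\beta(r)^\top]$. Then*
$$\mathcal E_p^*(J)=\sum_{i>pJ}\lambda_i. \tag{6}$$
*In particular, with $p_*=\lceil R/J\rceil$:*

1. *Some mixture of $J$ bounded activations has vanishing test error, with a suitable ridge, whenever $N,m\gg d^{p_*}$.*
2. *For each $\epsilon>0$ there is $\kappa>0$ such that, for large $d$ and $N\le\kappa d^{p_*}$, we have $A_J(W)\ge\lambda_R-\epsilon$ with probability at least $1-\epsilon$.*

*Proof.* The matrix in the statement is the Gram matrix of the $g_i$. By the Eckart–Young theorem, the right side of (6) is the minimum of $\sum_i\operatorname{dist}^2(g_i,V)$ over subspaces $V$ of dimension at most $pJ$. Since $\dim V_1^p\le pJ$, it remains to realize every such subspace.

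The number $\xi_k[f](r)$ is a nonzero multiple of the integral of $f$ against $h_k(t/r)e^{-t^2/(2r^2)}$. For $k\le2p$ and $r$ ranging over the atoms, these functions of $t$ are linearly independent, as one sees by comparing their decay at infinity. A bounded $f$ can therefore take any prescribed values of these finitely many functionals. This proves (6), with the infimum attained by bounded activations.

Now apply Theorem 2(a) with $p=p_*$ and Theorem 1(a) with $p=p_*-1$. ∎

For example, with six scales, one activation needs width of order $d^6$, two need $d^3$, three need $d^2$, and six need $d$. When $p_*\ge2$, Theorem 2(b) also shows that ridge regression with any fixed regular mixture of $J$ activations fails for $m\ll d^{p_*}/\log d$, however wide the network is.

### 4.2 One more nonlinearity can be worth more than any polynomial width

On an interval, the derivatives in (5) can no longer be prescribed freely. Call smooth functions $g_1,\dots,g_n$ on $I$ *$D$-independent* if $\sum_iQ_i(D)g_i=0$ forces all the polynomials $Q_i$ to vanish. The *differential rank* $R_*$ of a linear teacher is the largest size of a $D$-independent subset of its coefficients $g_i$.

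**Corollary 2.** *Suppose that $r_-<r_+$, that $\rho$ has a density bounded below by a positive constant on $I$, and that the teacher is linear with $g_i\in C^\infty(I)$. For $J\ge1$,*
$$\mathcal E_p^*(J)=0\ \text{ for some }p\quad\Longleftrightarrow\quad J\ge R_* .$$

*Proof.* Suppose that $g_1,\dots,g_{J+1}$ are $D$-independent and that $\mathcal E^*_p(J)=0$. We may take $p\ge1$. By (5), there are sequences
$$g_i^{(n)}=\sum_{j\le J}P^{(n)}_{ij}(D)\,\xi_1[f_j^{(n)}]\ \to\ g_i\quad\text{in }L^2(I),\qquad \deg P_{ij}^{(n)}<p .$$
Consider the equations $\sum_{i\le J+1}Q_iP^{(n)}_{ij}=0$, $j\le J$, in polynomials $Q_i$ of degree at most $Jp$. They impose at most $J(J+1)p$ linear conditions on $(J+1)(Jp+1)$ coefficients. So they have a solution $Q^{(n)}$ whose coefficient vector has norm one, and
$$\sum_iQ_i^{(n)}(D)g_i^{(n)}=0.$$
Along a subsequence, $Q^{(n)}\to Q\neq0$. Passing to the limit in distributions gives $\sum_iQ_i(D)g_i=0$, a contradiction.

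Conversely, let $J\ge R_*$, and order the coefficients so that $g_1,\dots,g_{R_*}$ are $D$-independent. By maximality, there are polynomials $A\neq0$ and $P_{ij}$ with
$$A(D)g_i=\sum_{j\le R_*}P_{ij}(D)g_j\quad\text{for all }i .$$
In the variable $\log r$, the operator $A(D)$ has constant coefficients. It therefore maps $C^\infty(I)$ onto itself. Its kernel is spanned by the derivatives $D^k\eta$ of one function $\eta$, namely the solution with initial data $(0,\dots,0,1)$, or $\eta=0$ if $A$ is constant.

Solve $A(D)u_j=g_j$ for $j\le R_*$, and put $u_1=0$ if $R_*=0$. Then
$$g_i=\sum_{j\le R_*}P_{ij}(D)u_j+S_i(D)\eta$$
for some polynomials $S_i$. Next solve $A(D)u_0=u_1$, and set $v_1=\eta+\epsilon u_0$ and $v_j=u_j$ for $2\le j\le R_*$. We have
$$u_1=\epsilon^{-1}A(D)v_1,\qquad S_i(D)\eta=S_i(D)v_1+O(\epsilon).$$
Hence each $g_i$ is within $O(\epsilon)$ of the span of the $D^kv_j$ with $k<p$, for some $p$ independent of $\epsilon$. There are at most $J$ functions $v_j$. Finally, $\xi_1[t^{2n+1}]=(2n+1)!!\,r^{2n+1}$, and odd polynomials are dense in $C^p(I)$. So each $v_j$ is a $C^p$ limit of first profiles, and $\mathcal E_p^*(J)=0$. ∎

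For a concrete separation, take $\rho$ as in Corollary 2, $R\ge2$, and
$$g=\sum_{j=1}^Re^{-j^2r^2/2}\,x_j .$$
Since $\xi_1[\sin(jt)]=jre^{-j^2r^2/2}$, the uniform mixture of $\sin t,\dots,\sin Rt$ has $\mathcal E_1=0$. It learns $g$ whenever $N,m\gg d$.

On the other hand, for $Q\ne0$ the function $Q(D)g_j$ is a nonzero polynomial times $e^{-j^2r^2/2}$, so $R_*=R$. Therefore **for every $p$, the error of the best network with $R-1$ activations and width at most $d^p$ stays bounded away from zero.**

The effect does not require a teacher that refers to the scale. For the small network $g=\sum_{j\le R}\sin(jx_j)$, the same mixture attains $\mathcal E_p^{\rm poly}$ for every $p\ge1$. Corollary 2, applied to the degree-one part of $g$, shows that $\mathcal E_p^*(R-1)>\mathcal E_p^{\rm poly}$ for every $p\ge1$.

### 4.3 A random bias can supply every profile

**Corollary 3.** *Consider a regular mixture $f(t;b)=f(t+b)$. Suppose that the support of $\mu_B$ and the support of the Fourier transform $\hat f$ each have a finite accumulation point. Then $\mathcal E_p(\mu_B)=\mathcal E_p^{\rm poly}$ for all $\rho$, $g$ and $p$.*

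*Proof.* We use the Fourier argument familiar from universal approximation [5]. Let $\ell\le p$ and $v\perp V_\ell^p(\mu_B)$. Write $\varphi_u$ for the $\mathcal N(0,u)$ density, and let $\Psi=\int v(r)r^\ell\varphi_{r^2}\,\rho(dr)$, a Schwartz function. Then
$$\sqrt{\ell!}\,\big\langle v,\xi_\ell[f(\cdot+b)]\big\rangle=(f*\Psi^{(\ell)})(b).$$
The right side is entire in $b$ and vanishes on the support of $\mu_B$, so it vanishes identically. Thus $\theta^\ell\hat\Psi(\theta)$ vanishes on the support of $\hat f$. But
$$\hat\Psi(\theta)=\int v(r)r^\ell e^{-r^2\theta^2/2}\rho(dr)$$
is entire, so it is zero. Uniqueness of Laplace transforms gives $v=0$. Hence $V_\ell^p(\mu_B)=L^2(\rho)$. ∎

This covers ReLU and tanh with a Gaussian bias. Without the bias, every profile of ReLU is a multiple of $r$.

The Fourier condition cannot be dropped. The space $V_\ell^p$ sees only the part of an activation with the parity of $\ell$. So the spaces of the mixture $\cos(t+B)$ are contained in those of the single activation $\cos t+\sin t$.

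## 5 Conclusions

For inputs of varying norm, the number of distinct activations controls the exponent of the width that a random feature model needs, and it can decide whether any polynomial width suffices. This gives random biases a role that is invisible on normalized data. Randomly rescaling the rows of $W$ is another way to form a mixture, namely $f(Bt)$.

We have not computed the error at the transitions $N\asymp d^p$. Also, while the width lower bound is uniform over activations, the sample lower bound concerns ridge regression with a fixed mixture and loses a logarithm.

# Supplementary Materials

## A Outline of the proof

A neuron with $|w|=s$ carries the profiles $\xi_\ell(rs)$. Expanding in $s^2-1$ to order $p-\ell$ gives an element of $V^p_\ell$. By the heat equation, the remainder is a multiple of a Hermite coefficient of degree at least $p+2$. At width $d^{p+1}$, components of such high degree cannot cancel between neurons. A network that amplifies the remainders enough to use them must therefore have a large norm, whatever its activations are.

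Section B proves the estimates behind this argument, and Section C deduces Theorem 1(a). Section D constructs a matching readout and proves Theorem 1(b). Section E proves Theorem 2.

## B Correlation structure of the neurons

Write $w=s\omega$ with $s=|w|$, and let $\delta=s^2-1$. Then $\omega$ is uniform on the unit sphere and independent of $\delta$. For fixed $n$ and $\alpha$,
$$\mathbb E\delta^{2n}\le Cd^{-n},\qquad \mathbb E\omega^{2\alpha}\le Cd^{-|\alpha|},\qquad \mathbb P(|\delta|>1/4)\le2e^{-cd}. \tag{S1}$$
We have
$$f(w\cdot x)=\sum_k\xi_k[f](rs)\,h_k(\omega\cdot z),\qquad \langle h_k(\omega\cdot z),h_{k'}(\omega'\cdot z)\rangle=\mathbf 1_{k=k'}(\omega\cdot\omega')^k .$$
Moreover, for $v\in L^2(\rho)$ and $|\alpha|=\ell$,
$$\langle f(w\cdot x),\,vh_\alpha\rangle=\sqrt{\ell!/\alpha!}\ \,\omega^\alpha\,\big\langle\xi_\ell[f](s\,\cdot),v\big\rangle. \tag{S2}$$
Define the high-degree energy of a neuron by
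$$T_f(s)^2=\int\sum_{k\ge p+2}\xi_k[f](rs)^2\,\rho(dr).$$

**Lemma 1.** *If $f\in\mathcal A$, $0\le\ell\le p$ and $|\delta|\le1/4$, then*
$$\operatorname{dist}\big(\xi_\ell[f](s\,\cdot),\,V^p_\ell(\{f\})\big)\le C_p\,|\delta|^{p+1-\ell}\,T_f(s),$$
*where $C_p$ depends only on $p$.*

*Proof.* Put
$$\nu_k(u)=u^{-k/2}\sqrt{k!}\,\xi_k(\sqrt u)=(-1)^k\int f(t)\,\partial_t^k\varphi_u(t)\,dt .$$
Since $f\in\mathcal A$, we may differentiate under the integral. The heat equation $\partial_u\varphi_u=\frac12\partial_t^2\varphi_u$ gives
$$\nu_k'=\tfrac12\nu_{k+2}. \tag{S3}$$

Let $n=p+1-\ell$ and $k=\ell+2n=2p+2-\ell$, so that $k\ge p+2$. Taylor's theorem for $\nu_\ell$ about $u=r^2$ gives
$$s^{-\ell}\sqrt{\ell!}\,\xi_\ell(rs)=\sum_{j<n}\frac{(\delta/2)^j}{j!}\sqrt{(\ell+2j)!}\,\xi_{\ell+2j}(r)+\frac{(\delta/2)^n}{n!}\sqrt{k!}\,\tau^{-k}\xi_k(r\tau)$$
for some $\tau=\tau(r)$ between $1$ and $s$. The sum belongs to $V_\ell^p(\{f\})$.

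To bound the remainder, let $Q$ be the orthogonal projection of $f$ in $L^2(\varphi_{r^2s^2})$ onto polynomials of degree at most $p+1$. Since $k\ge p+2$,
$$\xi_k(r\tau)=\mathbb E\big[(f-Q)(r\tau Z)\,h_k(Z)\big].$$
Because $\tau^2/s^2\le4/3$, the ratio $\varphi_{r^2\tau^2}/\varphi_{r^2s^2}$ at the point $r\tau Z$ is
$$(s/\tau)\exp\big(\tfrac12Z^2(\tau^2/s^2-1)\big)\le2e^{Z^2/6}.$$
Changing measure and applying Cauchy–Schwarz, we obtain
$$\xi_k(r\tau)^2\le2\,\mathbb E\big[h_k(Z)^2e^{Z^2/6}\big]\ \mathbb E\big[(f-Q)(rsZ)^2\big]\le C_p\sum_{j\ge p+2}\xi_j(rs)^2 .$$
Integrating over $r$ finishes the proof. ∎

**Lemma 2.** *Let $\omega_1,\dots,\omega_n$ be iid uniform on the unit sphere, with $n\le d^{p+1}$, and let $G_k=((\omega_a\cdot\omega_{a'})^k)_{a,a'}$. With probability tending to one, $G_k\succeq\frac12I_n$ for all $k\ge p+2$.*

*Proof.* Let $Q_j$ be the Gegenbauer polynomials of the sphere, normalized by $Q_j(1)=1$. We use the following case of [4, Proposition 3]: for fixed $k$ and $n\le d^{k-1}$,
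$$\mathbb E\big\|(Q_k(\omega_a\cdot\omega_{a'}))_{a,a'}-I_n\big\|_{\rm op}\to0 .$$

Take $k=p+2$. In the expansion $t^k=\sum_{j\le k}\theta_jQ_j(t)$, all $\theta_j$ are nonnegative, and
$$\theta_k=\prod_{i<k}\frac{d-2+i}{d-2+2i}\to1 .$$
Each $Q_j$ is a positive semidefinite kernel. So $G_{p+2}\succeq\frac12I_n$ with probability tending to one. On this event, for larger $k$, the Schur product theorem gives
$$G_k=G_{p+2}\circ G_{k-p-2}\succeq\tfrac12I_n\circ G_{k-p-2}=\tfrac12I_n .\qquad∎$$

**Lemma 3.** *Fix $\alpha\in\mathbb N^q$ with $|\alpha|=\ell\ge1$. Let $\Pi_\ell$ be the orthogonal projection onto the span of the $h_\ell(\omega_a\cdot z)$, $a\le N$. Then*
$$\mathbb E\|\Pi_\ell h_\alpha\|^2\le C(Nd^{-\ell}+d^{-1}).$$

*Proof.* Let $\mathcal C_\ell$ be the span of the Hermite polynomials of total degree $\ell$ in $d$ variables. The kernel of the Laplacian $\Delta$ on $\mathcal C_\ell$ is the space $\mathcal H_\ell$ of homogeneous harmonic polynomials of degree $\ell$. This space is irreducible under $O(d)$ and has dimension at least $cd^\ell$.

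The compression of $\mathbb E\Pi_\ell$ to $\mathcal H_\ell$ is symmetric, commutes with $O(d)$, and has trace at most $N$. It is therefore a scalar no larger than $CNd^{-\ell}$.

It remains to show that $\operatorname{dist}^2(h_\alpha,\mathcal H_\ell)\le C/d$. This is trivial for $\ell=1$. For $\ell\ge2$, the Gaussian adjoint $\partial_i^*=z_i-\partial_i$ satisfies $[\partial_i,\partial_i^*]=1$. Hence, on $\mathcal C_{\ell-2}$,
$$\Delta\Delta^*=\Delta^*\Delta+4(\ell-2)+2d\succeq2d .$$
So $\operatorname{dist}^2(h_\alpha,\mathcal H_\ell)\le\|\Delta h_\alpha\|^2/(2d)$, and $\|\Delta h_\alpha\|$ does not depend on $d$. ∎

## C The lower bound for all activations

Choose $L$ with $\sum_{|\alpha|>L}\|g_\alpha\|^2\le\epsilon/2$. Given a family $\mathcal F$, let $g_\alpha^\perp$ be the component of $g_\alpha$ orthogonal to $V^p_{|\alpha|}(\mathcal F)$, and put
$$\psi=\sum_{|\alpha|\le L}g_\alpha^\perp h_\alpha .$$
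Then $\langle g,\psi\rangle=\|\psi\|^2\ge\mathcal E_p(\mathcal F)-\epsilon/2$. Thus every $\hat g\in L^2$ satisfies
$$\|g-\hat g\|^2\ge2\langle g-\hat g,\psi\rangle-\|\psi\|^2\ge\mathcal E_p(\mathcal F)-\epsilon/2-2\langle\hat g,\psi\rangle. \tag{S4}$$

*Proof of Theorem 1(a).* Take $\kappa\le1$, and write $w_a=s_a\omega_a$ and $\delta_a=s_a^2-1$. With probability tending to one, all $|\delta_a|\le1/4$ and the conclusion of Lemma 2 holds. Work on this event.

Let $\hat g$ be any network (1), and let $\mathcal F=\{f_1,\dots,f_N\}$. Keeping only the Hermite degrees $k\ge p+2$ in its norm, we get
$$\begin{aligned}\|\hat g\|^2&\ge\int\sum_{k\ge p+2}\sum_{a,a'}c_ac_{a'}\,\xi_k[f_a](rs_a)\,\xi_k[f_{a'}](rs_{a'})\,(\omega_a\cdot\omega_{a'})^k\,\rho(dr)\\&\ge\frac12\sum_ac_a^2\,T_{f_a}(s_a)^2 .\end{aligned} \tag{S5}$$

For $|\alpha|=\ell\le p$, define
$$\Theta_\alpha^2=\sum_a\delta_a^{2(p+1-\ell)}\omega_a^{2\alpha}.$$
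By (S2), Lemma 1, Cauchy–Schwarz and (S5),
$$|\langle\hat g,g_\alpha^\perp h_\alpha\rangle|\le C\|g_\alpha\|\sum_a|c_a|\,T_{f_a}(s_a)\,|\delta_a|^{p+1-\ell}\,|\omega_a^\alpha|\le C\,\Theta_\alpha\|g_\alpha\|\,\|\hat g\| .$$

For $|\alpha|=\ell>p$, define $\Theta_\alpha=\|\Pi_\ell h_\alpha\|$. For each $r$, the degree-$\ell$ component of $\hat g$ lies in the range of $\Pi_\ell$. Therefore
$$|\langle\hat g,g_\alpha^\perp h_\alpha\rangle|=|\langle\hat g,g_\alpha\Pi_\ell h_\alpha\rangle|\le\Theta_\alpha\|g_\alpha\|\,\|\hat g\|.$$

Summing gives
$$|\langle\hat g,\psi\rangle|\le C\Theta\|g\|\,\|\hat g\|,\qquad\Theta=\sum_{|\alpha|\le L}\Theta_\alpha .$$
Neither $C$ nor $\Theta$ depends on the activations or the readout. By (S1) and Lemma 3, $\mathbb E\Theta^2\le C(\kappa+d^{-1})$.

If $\|\hat g\|>2\|g\|$, then $\|g-\hat g\|^2\ge\|g\|^2\ge\mathcal E_p(\mathcal F)$. Otherwise, (S4) gives
$$\|g-\hat g\|^2\ge\mathcal E_p(\mathcal F)-\epsilon/2-4C\Theta\|g\|^2 .$$
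For small $\kappa$ and large $d$, Markov's inequality gives $4C\Theta\|g\|^2\le\epsilon/2$ with probability at least $1-\epsilon/2$. ∎

## D Construction of a readout

**Lemma 4.** *Fix a regular mixture, $p\ge1$ and $\epsilon>0$, and let $N\gg d^p$. There is $u^*=u^*(W,b)$ with $\mathbb E|u^*|^2\le C_\epsilon d^p$ such that, with probability tending to one,*
$$\|g-u^*\cdot\phi\|^2\le\mathcal E_p(\mu_B)+\epsilon .$$

*Proof.* By (2) and (3), $g$ is within squared distance $\mathcal E_p(\mu_B)+\epsilon/2$ of a fixed finite linear combination of functions $\xi_k[f_\chi](r)h_\alpha(z)$, where
$$|\alpha|\le k\le2p-|\alpha|,\qquad k\equiv|\alpha|\pmod2 .$$
The exponents of the monomials in $h_\alpha$ satisfy the same constraints. By linearity, it suffices to approximate one function
$$\xi_k[f_\chi](r)\,z^\alpha,\qquad|\alpha|=\ell,\quad k=\ell+2j,\quad\ell+j\le p,$$
with mean squared error tending to zero.

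For $v\sim\mathcal N(0,I_d)$, let
$$H(v)=(\partial^*)^\alpha(\Delta^*)^j1=\sum_{\alpha'\in\mathbb N^d,\ |\alpha'|=j}\binom j{\alpha'}\mathrm{He}_{\alpha+2\alpha'}(v)\ \in\ \mathcal C_k .$$
Orthogonality gives $\mathbb EH^2\le k!\,j!\,d^j$. Gaussian hypercontractivity [7] gives $\mathbb EH^4\le9^k(\mathbb EH^2)^2$. For a unit vector $e$, integration by parts gives
$$\mathbb E[H(v)h_k(v\cdot e)]=\mathbb E[\partial^\alpha\Delta^jh_k(v\cdot e)]=\sqrt{k!}\,e^\alpha .$$

Set $\Lambda(w,b)=d^{\ell/2}\chi(b)H(\sqrt d\,w)/\sqrt{k!}$, so that $(\mathbb E\Lambda^4)^{1/2}\le Cd^{\ell+j}\le Cd^p$. Expanding $f_\chi(w\cdot x)$ in Hermite polynomials of $\sqrt d\,w\cdot x/|x|$, we find
$$\mathbb E_{w,B}\big[\Lambda(w,B)f(w\cdot x;B)\big]=\xi_k[f_\chi]\Big(\frac{r|z|}{\sqrt d}\Big)\Big(\frac{\sqrt d\,z}{|z|}\Big)^\alpha. \tag{S6}$$
The profile is continuous and grows at most linearly. Also $|z|/\sqrt d\to1$ in probability, and each moment of $|z|/\sqrt d$ and of $\sqrt d\,z_i/|z|$ is bounded in $d$. So the $L^2$ distance from (S6) to $\xi_k[f_\chi](r)z^\alpha$ tends to zero.

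Take $u_a^*=\Lambda(w_a,b_a)/\sqrt N$. Then $\mathbb E|u^*|^2\le Cd^p$, and $u^*\cdot\phi$ is an average of $N$ iid functions with mean (S6). Its expected squared distance from that mean is at most
$$N^{-1}(\mathbb E\Lambda^4)^{1/2}\big(\mathbb Ef(w\cdot x;B)^4\big)^{1/2}\le Cd^p/N\to0 .\qquad∎$$

*Proof of Theorem 1(b).* The lower bound follows from part (a). For $f\in\mathcal A$, let $f^{(n)}=f\mathbf 1_{|f|\le n}$. Then
$$\sup_{r\in I}\xi_k[f-f^{(n)}](r)^2\le\frac{r_+}{r_-}\,\mathbb E\big[(f-f^{(n)})(r_+Z)^2\big]\to0 .$$
So the infimum in (3) may be taken over bounded activations. Apply Lemma 4 to the uniform mixture of a nearly optimal bounded family. ∎

## E Derivation of the test error

*Proof of Theorem 2(a).* Since $N\gg d$, with probability tending to one we have $\|W\|_{\rm op}^2\le CN/d$ and $\sum_ab_a^2\le CN$. On this event,
$$|\phi(x)|^2\le C(1+|z|^2/d)\quad\text{for all }x=rz .$$
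Condition on $(W,b)$ in this event.

Draw $m+1$ samples, and let $e_i$ be the residuals of the ridge fit to all of them. Comparing the objective with its values at $0$ and at $u^*$, and using exchangeability, we get
$$e_1^2\le\sum_iy_i^2,\qquad \mathbb Ee_1^2\le\sigma^2+\|g-u^*\cdot\phi\|^2+\frac{\gamma|u^*|^2}{m+1}.$$

Write $\phi_i=\phi(x_i)$. By the Sherman–Morrison formula, the fit that omits sample $1$ has the following residual at that sample:
$$\tilde e_1=e_1\Big(1+\phi_1^\top\Big(\sum_{i\ne1}\phi_i\phi_i^\top+\gamma I_N\Big)^{-1}\phi_1\Big).$$
In particular, $|\tilde e_1|\le|e_1|(1+|\phi_1|^2/\gamma)$. Also $\mathbb E\tilde e_1^2=\sigma^2+\mathbb E[E_{\rm test}\mid W,b]$.

The event $|z_1|^2>2d$ contributes at most $Cme^{-cd}$ to $\mathbb E\tilde e_1^2$, by Cauchy–Schwarz and $\mathbb Ey_i^4<\infty$. Therefore
$$\sigma^2+\mathbb E[E_{\rm test}\mid W,b]\le\Big(1+\frac C\gamma\Big)^2\Big(\sigma^2+\|g-u^*\cdot\phi\|^2+\frac{\gamma|u^*|^2}{m+1}\Big)+Cme^{-cd}.$$
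Lemma 4 and the assumptions on $\gamma$ and $m$ give the claim. ∎

For the sample lower bound, let $F=(f(w_a\cdot x_i;b_a))_{a,i}$ and $K=F^\top F/N$. Below, "affine" means equal to an affine function almost everywhere.

**Lemma 5.** *Consider a regular mixture in which $f(\cdot\,;B)$ is not affine with positive probability. If $m\le d^{p+1}$ and $N\gg(m+d)\log d$, then $K\succeq cI_m$ with probability tending to one.*

*Proof.* Choose $b_0$ such that, with positive probability, $|B|\le b_0$ and $f(\cdot\,;B)$ is not affine. A non-affine function of linear growth is not a polynomial. Hence
$$t\mapsto\mathbb E\Big[\mathbf 1_{|B|\le b_0}\sum_{k\ge p+2}\xi_k[f(\cdot\,;B)](t)^2\Big]$$
is positive on $(0,\infty)$. By Fatou's lemma it is lower semicontinuous, so it is bounded below by a positive constant on $[r_-/2,2r_+]$.

With probability tending to one, the data matrix $X$ has the following properties:

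- every $|x_i|/\sqrt d$ lies in $[r_-/2,2r_+]$;
- $\|X\|_{\rm op}^2\le C(m+d)$;
- the directions $x_i/|x_i|$ satisfy the conclusion of Lemma 2.

Fix such an $X$, and let $\Phi=(f(w\cdot x_i;B))_{i\le m}\mathbf 1_{|B|\le b_0}$. Expanding in Hermite polynomials of $\sqrt d\,w$, as in (S5), gives $\mathbb E\Phi\Phi^\top\succeq cI_m$. Also $|\Phi|^2\le C(m+d)(1+|w|^2)$, and $\mathbb P(|w|>2)\le e^{-cd}$. So for large $d$, the matrix $M=\Phi\Phi^\top\mathbf 1_{|w|\le2}$ satisfies
$$\mathbb EM\succeq\tfrac c2I_m,\qquad\|M\|_{\rm op}\le C(m+d).$$

The matrix Chernoff bound [14] states that if $M_a$ are independent positive semidefinite $m\times m$ matrices of norm at most $U$, and $\sum_a\mathbb EM_a\succeq\lambda I_m$, then
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_aM_a\Big)\le\lambda/2\Big)\le me^{-\lambda/(8U)}.$$
Since $NK$ dominates a sum of $N$ independent copies of $M$, the lemma follows. ∎

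*Proof of Theorem 2(b).* Fix $\epsilon>0$, and take $\kappa$ from Theorem 1(a). For those $d$ with $N\le\kappa d^{p+1}$, that theorem and (4) show that $\inf_\gamma E_{\rm test}(\gamma)\ge\mathcal E_p(\mu_B)-\epsilon$ with probability at least $1-\epsilon$.

We may therefore assume that $N>\kappa d^{p+1}$ and $m\ll d^{p+1}/\log d$. In particular, $N\gg(m+d)\log d$. Form the deterministic function $\psi$ of Section C from the spaces $V_\ell^p(\mu_B)$. By (S4), it suffices to show that $\langle\hat u_\gamma\cdot\phi,\psi\rangle\to0$ in probability, uniformly in $\gamma$.

If $f(\cdot\,;B)$ is almost surely affine, each neuron equals $\xi_0(r)+\xi_1(r)\,w\cdot z$. This is orthogonal to $\psi$ by (4), and we are done.

Otherwise, we first claim that
$$\mathbb E_{w,B}\langle f(w\cdot x;B),\psi\rangle^2\le Cd^{-p-1}. \tag{S7}$$
We use (S1), (S2) and the bound $\|f(w\cdot x;B)\|\le C(1+s+|B|)$. The event $|\delta|>1/4$ contributes an exponentially small amount. On its complement, a term of $\psi$ with $|\alpha|=\ell\le p$ contributes at most
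$$C\,\mathbb E[\delta^{2(p+1-\ell)}\omega^{2\alpha}]\le Cd^{-p-1},$$
by Lemma 1 and (4). A term with $|\alpha|>p$ contributes at most $C\,\mathbb E\omega^{2\alpha}\le Cd^{-p-1}$. This proves (S7).

By Cauchy–Schwarz over the neurons and Markov's inequality,
$$|\langle u\cdot\phi,\psi\rangle|\le|u|\cdot O_{\mathbb P}(d^{-(p+1)/2})\quad\text{uniformly in }u .$$
Let $Y$ be the vector of labels. Lemma 5 gives, uniformly in $\gamma>0$,
$$|\hat u_\gamma|^2=Y^\top K(K+\gamma I_m)^{-2}Y\le|Y|^2/\lambda_{\min}(K)=O_{\mathbb P}(m).$$
Since $m\ll d^{p+1}$, part (b) follows. ∎

Finally, suppose that the hypotheses of both parts hold, and let $S=E_{\rm test}(\gamma)-\mathcal E_p(\mu_B)$. The negative part $S_-$ is bounded, and it tends to zero in probability by (b). By (a),
$$\mathbb E[S_+\mid W,b]=\mathbb E[S\mid W,b]+\mathbb E[S_-\mid W,b]\le o_{\mathbb P}(1).$$
Hence $S\to0$ in probability, which completes the proof of Theorem 2. ∎
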